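# Semi-Random Matrix Completion When the Adversary Sees the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semi-random matrix completion, each entry of a $d\times d$ matrix of rank $r$ is observed with probability $p$, and an adversary then reveals further entries. Gao, Chen and Cheng (2026) handle noisy observations by assuming that the noise is drawn after the adversary has moved. We ask what happens when the noise is drawn first.

For one-bit, Gaussian and Laplace observations, recovery becomes impossible at small $p$. For sparse noise, which vanishes on a constant fraction of the entries and is continuous elsewhere, $\widetilde O(dr)$ random entries still suffice statistically. The computational threshold, however, moves to $p=d^{-\Theta(1/\sqrt r)}$. For fixed $r$, we give a polynomial-time algorithm with vanishing error when $p\gg d^{-1/(4\sqrt r)}$. We prove that low-degree estimators barely improve on the zero matrix when $p\le d^{-8/\sqrt r}$. The same threshold governs robust PCA with independent asymmetric outliers.

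## 1 INTRODUCTION

We consider the estimation of a low-rank matrix $M^\star\in[-1,1]^{d\times d}$ from some of the entries of $Y=M^\star+N$, where $N$ has independent entries. In the semi-random model of Cheng and Ge (2018), a uniformly random set of entries is observed, and an adversary may enlarge it.

Gao, Chen and Cheng (2026) showed that this adversary does little harm to noisy recovery. For incoherent matrices of constant rank, spectral reweighting gives vanishing error at $p=\mathrm{polylog}(d)/d$. Their result covers centered sub-exponential noise and one-bit observations.

Their model includes a convention, recorded in their footnote 3: the adversary does not see the noise. The convention matters in applications. A user who decides whether to post a rating knows the rating itself, noise included. This raises the following question:

*How many random entries are needed, statistically and computationally, if the semi-random adversary sees the noise before it moves?*

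Such an adversary still cannot alter or delete an observation. Even so, it can erase all information under several standard noise laws (Proposition 1). The answer is more interesting for the noise model of robust PCA.

**Sparse Noise.** Each $N_{ij}$ is zero with probability $\kappa$, and is otherwise drawn from a density bounded by $f_{\max}$. Our main example is noise that is zero with probability $0.99$ and Laplace otherwise. This noise satisfies the assumptions of Gao, Chen and Cheng (2026).

### 1.1 Our Contributions

We measure error by $\mathrm{err}(\widehat M)=\|\widehat M-M^\star\|_F^2/d^2$. The zero matrix has error at most $1$.

**Theorem 1** (Informal, see Proposition 2 and Theorems 2 and 3). *Fix a large rank $r$ and sparse Laplace noise, and let the adversary see the noise.*

1. *An inefficient estimator has error $O(r\log d/(pd))$.*
2. *An algorithm running in time $d^{O(\sqrt r)}$ has error $O(d^{-1/(4\sqrt r)}/p)$.*
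3. *If $p\le d^{-8/\sqrt r}$, every estimator of degree at most $d^{8/(9\sqrt r)}$ has expected error at least $0.9$ on some input distribution.*

In the low-degree framework, the number $pd^2$ of random entries needed for efficient recovery therefore rises from $\widetilde O(d)$ to $d^{2-\Theta(1/\sqrt r)}$. The main ingredients are the following.

- **Preprocessing that reads the values.** A semidefinite program computes weights that are spectrally close to uniform and put almost no mass on noisy entries. It works even when the clean entries are a polynomially small fraction of the data.
- **An exponent of order $1/\sqrt r$.** A direct search for rank structure looks for clean $(r+1)\times(r+1)$ submatrices. These disappear from the random sample at $p=d^{-2/(r+1)}$. For large $r$, our algorithm works far below this rate.
- **A lower bound with the same order of exponent.** It holds for a noise law that does not depend on $d$, and for an adversary that treats the entries independently.

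### 1.2 Technical Overview

**Certifying That Noise Has No Low-Rank Fit.** No bounded rank-$r$ matrix comes within $1/L$ of much more than a $1/L$ fraction of the noisy entries. We construct a convex relaxation for which this remains true. The statement concerns all noisy entries, revealed or not, so the adversary's choice cannot affect it.

**Collisions.** Round the row factors of the matrix at scale $1/L$, and form combinations of $k$ rows with integer coefficients below $L$. There are at least about $d^k$ combinations, but they take only $L^{O(r)}$ values. They therefore collide once $k\approx r\log L/\log d$.

Collisions turn a good fit into a bias of size $L^{-O(k)}$ in a statistic of $2k$ rows. With $d$ columns, a bias is visible when it exceeds $d^{-1/2}$. The two conditions meet at $r\log^2L\approx\log^2d$, which explains the exponent. The relaxation treats the distribution of colliding pairs as a variable.

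**Hiding the Clean Entries.** The clean observations form an atom at $M^\star_{ij}$. The adversary reveals slightly fewer noisy values near the atom, which cancels it at all low frequencies. High frequencies are informative only if a few rows are nearly dependent, or if the clean entries contain a small dense subgraph. Both can be avoided when $p\le d^{-8/\sqrt r}$.

### 1.3 Related Work

**Semi-Random Model.** Our last step uses the spectral reweighting principle of Cheng and Ge (2018). Their weights, like those of Gao, Chen and Cheng (2026), depend only on the observed positions. Kelner et al. (2024) reweight adaptively and allow bounded noise. Their error bound scales with the largest noise entry, so it does not vanish here.

**Robust Matrix Completion.** The standard guarantees require the errors to be a minority of the observations or to have random signs (Candès et al., 2011; Chen et al., 2013; Cherapanamjeri et al., 2017). d'Orsi et al. (2021) allow a vanishing fraction of inliers under symmetric noise. Our adversary can destroy both the majority and the symmetry. We know of no earlier efficient algorithm for a polynomially small fraction of inliers among asymmetric outliers.

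**Informative Missingness.** For a single entry, our adversary corresponds to the realizable contamination model of Ma et al. (2024). Proposition 1 is an elementary instance of the loss of identifiability in that model. Diakonikolas et al. (2026) and Verchand et al. (2026) find computational gaps for Gaussian mean estimation under such contamination. Cancelling low moments is the usual device in such lower bounds. Chen et al. (2026) study matrix completion with informative missingness under a joint low-rank model. We place no structure on the adversary.

**Collision Arguments.** Collisions among short sums are familiar from learning parities (Blum et al., 2003; Lyubashevsky, 2005). The scale $r\approx\log^2d$ also appears in recent rigidity bounds over finite fields (Alman, 2026; CharRigid, 2026), which are the closest relatives of our Lemma 1. We do not claim the pigeonhole mechanism as new. Our contribution on this side is a relaxation over the reals that permits recovery.

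**Low-Degree Lower Bounds.** We use the estimation framework of Schramm and Wein (2022), with degree measured in coordinates as in Kunisky (2024). The dual certificate follows Sohn and Wein (2025), and the exclusion of small dense subgraphs follows Dhawan et al. (2025). Such bounds are evidence of hardness, not proofs against all algorithms; see Buhai et al. (2025).

## 2 PRELIMINARIES

### 2.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. For nonnegative $W$, let $\|X\|_W^2=\sum_{ij}W_{ij}X_{ij}^2$. The all-ones matrix is $J$, and $\mathbf 1_A$ is the indicator matrix of a set of entries $A$. We view a set $H$ of entries as a bipartite graph with $|H|$ edges and $v(H)$ non-isolated vertices.

Except in Proposition 2, the rank $r$ is fixed and $d$ is sufficiently large. Constants may depend on $r$ and on the noise. In Section 3.2 they depend only on $r$ and $f_{\max}$.

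### 2.2 Low-Rank Matrices

Let $\mathcal M_r$ be the set of matrices in $[-1,1]^{d\times d}$ of rank at most $r$.

**Fact 1.** *Every $X\in\mathcal M_r$ equals $UV^\top$ for some $U,V\in[-1,1]^{d\times r}$. For a positive integer $R$, rounding $U$ and $V$ to the nearest multiples of $1/R$ changes each entry of the product by at most $r/R$.*

*Proof.* Among the rows of $X$, choose a basis of the row space of maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Pad with zeros if necessary. Rounding changes each product $U_{il}V_{jl}$ by at most $1/R$. □

### 2.3 The Noise-Aware Semi-Random Model

**Definition 1.** Given $M^\star\in\mathcal M_r$ and $p$, the data are generated in three steps.

1. The noise is drawn for every entry, which determines $Y=M^\star+N$.
2. Independently, each entry joins $\Omega_0$ with probability $p$.
3. An adversary who knows $M^\star$, $N$ and $\Omega_0$ chooses $\Omega\supseteq\Omega_0$.

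The estimator receives $Z_{ij}=Y_{ij}$ for $(i,j)\in\Omega$, and $Z_{ij}=\bot$ otherwise.

An entry is *clean* if $N_{ij}=0$, and *noisy* otherwise. The upper bounds allow the noise density to vary from entry to entry and to depend on $M^\star$.

The lower bounds use only *entrywise rules*. Such a rule reveals each entry independently with probability $\pi(M^\star_{ij},Y_{ij})\in[p,1]$. The adversary implements it by adding each entry outside $\Omega_0$ with probability $(\pi-p)/(1-p)$.

### 2.4 Low-Degree Estimators

**Definition 2.** A function of $Z$ has *degree at most $D$* if it is a sum of bounded measurable functions of at most $D$ entries each, or an $L^2$ limit of such sums.

When the noise has finite moments, this class contains all polynomials of degree $D$ in the observed values and observation indicators. It also contains degree-$D$ polynomials in arbitrary bounded features of individual entries.

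### 2.5 Concentration

**Fact 2** (Tropp, 2012, Theorem 1.6). *Let $X_l$ be independent centered $d\times d$ matrices with $\|X_l\|_2\le R$. Suppose that $\|\sum\mathbb EX_lX_l^\top\|_2$ and $\|\sum\mathbb EX_l^\top X_l\|_2$ are at most $\nu$. Then*
$$\Pr\Big[\Big\|\sum X_l\Big\|_2\ge t\Big]\le 2d\exp\Big(\frac{-t^2}{2\nu+2Rt/3}\Big).$$

## 3 OUR RESULTS

### 3.1 Statistical Limits

We first show that the guarantees for an adversary who does not see the noise can fail completely.

**Proposition 1.** *In each case below, an entrywise rule forces every estimator to have expected error at least $1-o(1)$ for one of $M^\star=\pm J$.*

1. *The observations are signs, and $\Pr[Y_{ij}=1]\in[p,1-p]$ whenever $|M^\star_{ij}|\le1$.*
2. *The noise has a density $f$ such that $\log f$ is $\Lambda$-Lipschitz, and $p\le e^{-2\Lambda}$.*
3. *The noise is Gaussian with fixed variance, and $p\le d^{-\epsilon}$ for a fixed $\epsilon>0$.*

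*Proof.* Write $m=M^\star_{ij}$. In case 1, take $\pi(m,y)=p/\Pr[Y_{ij}=y]$. In case 2, take $\pi(m,y)=e^{-\Lambda}f(y)/f(y-m)$. Both rules take values in $[p,1]$ and make the law of $Z$ independent of $M^\star$.

In case 3, let $f$ be the Gaussian density. Take $\pi(m,y)=\sqrt p\,f(y)/f(y-m)$ for $|y|\le\log^{2/3}d$, and $\pi=p$ otherwise. On the first range the density ratio is $d^{\pm o(1)}$, so $\pi\in[p,1]$. With probability $1-o(1)$ no entry leaves this range. Hence the law of $Z$ is within total variation distance $o(1)$ of a law independent of $M^\star$.

We may clip the estimator to $[-1,1]$. The claim follows from $\|\widehat M-J\|_F^2+\|\widehat M+J\|_F^2\ge2d^2$. □

Under sparse noise the adversary cannot erase the information. The following is proved in Appendix A.

**Proposition 2.** *Under sparse noise, let $\widehat M\in\mathcal M_r$ maximize the number of exact agreements with $Y$ on $\Omega$. For all $r\le d$ and $d\ge3$, with probability at least $1-1/d$,*
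$$\mathrm{err}(\widehat M)\le \frac{Cr\log d}{\kappa pd},$$
*where $C$ is an absolute constant.*

### 3.2 A Polynomial-Time Algorithm

Let $r\ge16$; smaller ranks are covered by taking $r=16$. Set
$$q=\kappa p,\qquad L=\lceil d^{1/(4\sqrt r)}\rceil,\qquad k=\lceil\sqrt r/2\rceil+1,\qquad R=2rL.$$
Note that $k<\sqrt r$. We assume $q\ge d^{-1/(4\sqrt r)}$. Let $\Gamma$ be the grid $R^{-2}\mathbb Z\cap[-2,2]$.

Let $\mu$ be the law of the difference of two independent uniform elements of $\{0,\dots,L-1\}$. The Fejér kernel
$$\Phi(x)=\mathbb E_{\xi\sim\mu}e^{\mathrm i\xi x}=\Big|\frac1L\sum_{l=0}^{L-1}e^{\mathrm ilx}\Big|^2$$
is nonnegative, has integral $2\pi/L$ over a period, and is at least $1/2$ for $|x|\le1/(2L)$.

Let $\mathcal T$ be the set of tuples $t=((i_1,\xi_1),\dots,(i_k,\xi_k))$ with $i_l\in[d]$ and integers $|\xi_l|<L$. Give $\mathcal T$ the probability distribution $\mu(t)=d^{-k}\prod_l\mu(\xi_l)$. Call a pair $(t,t')$ *degenerate* if no row index occurs exactly once among its $2k$ row indices.

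We use real indeterminates $y_{i,\gamma}$ for $i\in[d]$ and $\gamma\in\Gamma$. The indeterminate $y_{i,\gamma}$ stands for the indicator that the $i$th entry of a column equals $\gamma$. Define the polynomials
$$z(t)=\mu(t)\prod_{l=1}^k\Big(\sum_{\gamma\in\Gamma}y_{i_l,\gamma}\,e^{\mathrm i\xi_l\gamma}\Big).$$

**The Preprocessing Program.** The variables are:

- a real symmetric matrix $\Pi$ indexed by $\mathcal T$;
- a weight matrix $W\in\mathbb R^{d\times d}$;
- for each column $j$, a linear functional $\widetilde{\mathbb E}_j$ on real polynomials in $y$ of degree at most $2k$, extended complex-linearly.

Write $F_{ij}=\sum_\gamma\widetilde{\mathbb E}_j[y_{i,\gamma}]\,\Phi(\gamma-Y_{ij})$. The constraints are as follows.

- **(C1)** $\widetilde{\mathbb E}_j[1]=1$, and $\widetilde{\mathbb E}_j[P^2]\ge0$ for every real $P$ of degree at most $k$. Every monomial has value in $[0,1]$, and $\sum_\gamma\widetilde{\mathbb E}_j[y_{i,\gamma}]=1$ for every $i$.
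- **(C2)** The entries of $\Pi$ are nonnegative and sum to $1$. The degenerate pairs carry mass at most $d^{-1/2}$.
- **(C3)** $\widetilde{\mathbb E}_j[zz^*]\preceq\Pi$ for every $j$.
- **(C4)** $0\le W_{ij}\le2F_{ij}/q$ if $(i,j)\in\Omega$ and $|Y_{ij}|\le1$. Otherwise $W_{ij}=0$.
- **(C5)** $\|W-J\|_2\le d^{3/4}$.

This is a semidefinite program of size $d^{O(\sqrt r)}$, and it uses only observed values. We treat it as solved exactly. Its variables are bounded and our inequalities have polynomially bounded coefficients, so accuracy $2^{-d}$ suffices. The ellipsoid method attains this accuracy in time $d^{O(\sqrt r)}$.

The first lemma shows that the ground truth supplies a feasible point.

**Lemma 1** (Feasibility). *The program is feasible with probability at least $1-1/d$.*

*Proof.* Apply Fact 1 to $M^\star$. Let $\bar u_i$ and $\bar v_j$ be the rows of the rounded factors, and let $\bar M_{ij}=\langle\bar u_i,\bar v_j\rangle$. Then $\bar M_{ij}\in\Gamma$ and $|\bar M_{ij}-M^\star_{ij}|\le1/(2L)$. Let $\widetilde{\mathbb E}_j$ be evaluation at $y_{i,\gamma}=\mathbb 1\{\gamma=\bar M_{ij}\}$. This satisfies (C1).

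Define $s(t)=\sum_l\xi_l\bar u_{i_l}$. It takes at most
$$S=(2kLR+1)^r=O(d^{\sqrt r/2})$$
values. Write $\mu(s)$ for the probability that $s(t)=s$. Set
$$\Pi(t,t')=\frac{\mu(t)\mu(t')}{\mu(s)}\quad\text{if }s(t)=s(t')=s,$$
and $\Pi(t,t')=0$ otherwise. This is a probability distribution, and both of its marginals are $\mu$.

The probability that $t$ or $t'$ repeats a row index is at most $k^2/d$. If neither does, a degenerate pair must use the same set of rows twice. For a fixed $t$, the tuples with the same rows have $\mu$-mass at most $k!/d^k$. The degenerate mass is therefore at most
$$\frac{k^2}d+\sum_s\sum_{t:s(t)=s}\frac{\mu(t)}{\mu(s)}\cdot\frac{k!}{d^k}\le\frac{k^2}d+\frac{S\,k!}{d^k}=O(1/d).$$
This gives (C2).

In column $j$, the polynomial $z(t)$ evaluates to $\mu(t)e^{\mathrm i\langle s(t),\bar v_j\rangle}$. The phase depends on $t$ only through $s(t)$. For any $c\in\mathbb C^{\mathcal T}$, the triangle inequality and Cauchy–Schwarz give
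$$|c^*z|^2\le\Big(\sum_s\Big|\sum_{t:s(t)=s}\mu(t)c(t)\Big|\Big)^2\le\sum_s\frac1{\mu(s)}\Big|\sum_{t:s(t)=s}\mu(t)c(t)\Big|^2=c^*\Pi c.$$
This is (C3).

Finally, let $A$ be the set of clean entries of $\Omega_0$, and take $W=\mathbf 1_A/q$. On $A$ we have $|Y_{ij}|\le1$ and $F_{ij}=\Phi(\bar M_{ij}-M^\star_{ij})\ge1/2$, so (C4) holds. Each entry lies in $A$ independently with probability $q\ge d^{-1/16}$. Fact 2, with norm bound $1/q$ and variance $d/q$, shows that (C5) fails with probability at most $2d\exp(-q\sqrt d/4)$. □

The second lemma shows that no feasible point gives much weight to noise.

**Lemma 2** (Soundness). *With probability at least $1-1/d$ over $N$, for every $\Omega$ and every feasible point,*
$$\sum_{(i,j)\text{ noisy}}W_{ij}\le\frac{Cd^2}{qL}.$$

*Proof.* For every entry, observed or not, define
$$I_{ij}=\mathbb 1\{N_{ij}\ne0,\ |Y_{ij}|\le1\},\qquad c_{ij}(\xi)=I_{ij}e^{-\mathrm i\xi Y_{ij}}-\mathbb E\big[I_{ij}e^{-\mathrm i\xi Y_{ij}}\big].$$
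The functions $c_{ij}$ are independent, centered and bounded by $2$. For $t\in\mathcal T$, put $c_j(t)=\prod_lc_{i_lj}(\xi_l)$.

If $(t,t')$ is not degenerate, then $c_j(t)\overline{c_j(t')}$ has mean zero. These products are bounded by $4^k$ and independent over $j$. There are $d^{O(1)}$ pairs. By Hoeffding's inequality and a union bound, with probability at least $1-1/d$,
$$\Big|\frac1d\sum_jc_j(t)\overline{c_j(t')}\Big|\le C\sqrt{\frac{\log d}d}\quad\text{for all nondegenerate }(t,t').\tag{1}$$
This event depends only on $N$. Assume it holds, and fix a feasible point.

Consider the real linear form
$$P_j(y)=\frac1d\sum_{i,\gamma}y_{i,\gamma}\Big(I_{ij}\Phi(\gamma-Y_{ij})-\mathbb E\big[I_{ij}\Phi(\gamma-Y_{ij})\big]\Big).$$
Expanding $\Phi$ in frequencies gives $P_j^k=\sum_tc_j(t)z(t)$.

For real $x_0$, the polynomial $x^{2k}-x_0^{2k}-2kx_0^{2k-1}(x-x_0)$ is nonnegative. Being univariate, it is a sum of squares. Take $x_0=\widetilde{\mathbb E}_jP_j$ and substitute $x=P_j$. By (C1) and then (C3),
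$$(\widetilde{\mathbb E}_jP_j)^{2k}\le\widetilde{\mathbb E}_j[P_j^{2k}]\le\sum_{t,t'}\Pi(t,t')\,c_j(t)\overline{c_j(t')}.$$
The matrix $\Pi$ is the same for all columns. We can therefore average over $j$ and apply (1) and (C2), which bounds the average of the right side by $C\sqrt{\log d/d}$. By Jensen's inequality and $k<\sqrt r$,
$$\frac1d\sum_j\widetilde{\mathbb E}_jP_j\le C\Big(\frac{\log d}d\Big)^{1/(4k)}\le\frac CL.$$

For every $\gamma$, we have $\mathbb E[I_{ij}\Phi(\gamma-Y_{ij})]\le2\pi f_{\max}/L$. By (C1), it follows that $\sum_{ij}I_{ij}F_{ij}\le Cd^2/L$. Every $F_{ij}$ is nonnegative, so (C4) gives the claim. □

It remains to fit a matrix using these weights. Let $\mathcal K$ be the set of matrices with entries $\langle a_i,a'_j\rangle$, where the vectors have any dimension and squared norm at most $r$. This is a max-norm ball, so it has a semidefinite description. It contains $\mathcal M_r$ by Fact 1.

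**Theorem 2** (Polynomial-Time Recovery). *Let $r\ge16$ and $\kappa p\ge d^{-1/(4\sqrt r)}$, and suppose the noise is sparse. Let $W$ come from any feasible point of the program, and let $\widehat M$ minimize $\|X-Y\|_W^2$ over $X\in\mathcal K$. Then $\widehat M$ is computable in time $d^{O(\sqrt r)}$. For every $M^\star\in\mathcal M_r$ and every noise-aware adversary, with probability at least $1-2/d$,*
$$\mathrm{err}(\widehat M)\le\frac{C(r,f_{\max})}{\kappa p\,d^{1/(4\sqrt r)}}.$$

*Proof.* Assume the events of Lemmas 1 and 2, and put $\Delta=\widehat M-M^\star$. On the support of $W$ we have $|N_{ij}|\le2$. Optimality of $\widehat M$ and Lemma 2 give
$$\|\Delta\|_W^2\le4\|Y-M^\star\|_W^2\le\frac{Cd^2}{qL}.$$

We pass to the Frobenius norm as in Lemma 4.3 of Cheng and Ge (2018). Write $\Delta_{ij}=\langle a_i,a'_j\rangle$ with squared norms at most $2r$. Then $\Delta_{ij}^2=\langle a_i\otimes a_i,\,a'_j\otimes a'_j\rangle$, so the entrywise square $\Delta\circ\Delta$ has nuclear norm at most $4r^2d$. By (C5),
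$$\|\Delta\|_F^2-\|\Delta\|_W^2=\langle J-W,\Delta\circ\Delta\rangle\le4r^2d^{7/4}.$$
Since $d^{-1/4}\le1/L$, the theorem follows. □

### 3.3 A Low-Degree Lower Bound

Fix $r\ge121$ and $\kappa\in(0,1)$. Let the nonzero noise have a density $f$ such that $\log f$ is $\Lambda$-Lipschitz. The Laplace density is an example. In this subsection and Appendix B we use the parameters
$$a=\frac8{\sqrt r},\qquad q=\kappa d^{-a},\qquad k=\lceil\sqrt r\rceil,\qquad n=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad D=\lfloor d^{a/9}\rfloor.$$
They satisfy $ka\ge8$. Put $b=2k/(n-2k)$ and $\theta=d^{-b}$. For $r\ge121$,
$$a(n-2k)\ge4\sqrt r-16-\frac{24}{\sqrt r}>2\sqrt r+2\ge2k,$$
so $b<a$.

**The Matrix.** Fix unit vectors $b_1,\dots,b_d\in\mathbb R^n$ with the following property:

> **(S)** Each $b_j$ is at distance at least $\theta$ from the span of any $2k-1$ of the others.

Independent uniform unit vectors satisfy (S) with high probability. Indeed, the union bound is $O(d^{2k}\theta^{n-2k+1})=O(\theta)$.

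Let $\rho$ be a smooth probability density supported in the ball of radius $1/200$ in $\mathbb R^n$. Draw independent vectors $X_i,X'_j\sim\rho$ and a uniform sign $\sigma$. Set
$$M^\star_{ij}=0.99\,\sigma+\langle X_i,b_j\rangle+\langle b_i,X'_j\rangle.\tag{2}$$
Then $M^\star\in\mathcal M_r$, and every entry is within $0.02$ of $\sigma$.

**The Adversary.** Fix an integer $s$ with $s(a-b)\ge3$. Choose a smooth function $\phi$, supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,s-1$. A bump function times a suitable polynomial will do. Define
$$f_0=\tfrac12(1-\kappa)e^{-\Lambda}f,\qquad h=C_0q,\qquad\phi_m(y)=\frac1h\,\phi\Big(\frac{y-m}h\Big).$$
We take the constant $C_0$ large enough that $q|\phi_m|\le f_0/2$ for all $|m|\le1$.

The adversary reveals a clean entry with probability $d^{-a}$. It reveals a noisy entry with probability
$$\pi(m,y)=\frac{f_0(y)-q\phi_m(y)}{(1-\kappa)f(y-m)}\in\Big[\tfrac14e^{-2\Lambda},\tfrac34\Big].$$
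This is a valid entrywise rule whenever $p\le d^{-a}$.

Let $Q$ be the law with density $f_0$ on $\mathbb R$ and its remaining mass at $\bot$. Given $M^\star$, the data are independent. An entry with true value $m$ has law
$$Q+q(\delta_m-\phi_m)=\tfrac12Q+q\delta_m+\big(\tfrac12Q-q\phi_m\big).$$
The three terms on the right are nonnegative, and their masses do not depend on $m$. We may therefore generate the data by first assigning each entry to one of these terms, independently of $M^\star$. Call the entries assigned to the first term *decoys*. Let $A$ be the set assigned to the second term.

**Excluding Dense Subgraphs.** Call a nonempty graph *dense* if it has at most $2D$ vertices and minimum degree greater than $2k$. Let $\mathcal G$ be the event that $A$ has no dense subgraph. A dense graph on $v$ vertices has at least $kv$ edges, and $v^2q\le d^{-a/2}$. Hence
$$\Pr[\mathcal G^c]\le\sum_{1\le v\le2D}(2d)^v(v^2q)^{kv}\le\sum_{v\ge1}(2d)^vd^{-4v}=o(1).$$

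A bounded function of $Z_H$ is *centered* if its $Q$-integral in each coordinate vanishes, for all values of the other coordinates. Let $\mathcal H_H\subset L^2(Q^H)$ be the subspace of functions with this property almost everywhere. The main estimate is the following lemma, proved in Appendix B.

**Lemma 3.** *There is a constant $C_1$ for which the following holds with*
$$\lambda=C_1q^{1/4},\qquad w(H)=\lambda^{|H|}d^{-v(H)}.$$
*Let $H$ and $K$ be disjoint sets of entries with $1\le|H|\le D$, and let $\sigma_0\in\{\pm1\}$. There is $\ell\in\mathcal H_H$ with $\|\ell\|\le w(H)$ such that, for every bounded centered $g$,*
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,g(Z_H)\ \big|\ \sigma=\sigma_0,\ K\text{ consists of decoys}\big]=\langle g,\ell\rangle_{L^2(Q^H)}.$$

**Theorem 3** (Low-Degree Lower Bound). *Let $r\ge121$ and $p\le d^{-8/\sqrt r}$. Under the distribution above, for every entry $(i,j)$ and every function $\hat m$ of degree at most $d^{8/(9\sqrt r)}$,*
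$$\mathbb E\big(\hat m(Z)-M^\star_{ij}\big)^2\ge0.9.$$

*Proof.* It suffices to treat sums of bounded functions. Integrating coordinates against $Q$ gives the pointwise Hoeffding decomposition
$$\hat m=\sum_{|H|\le D}\hat m_H(Z_H),$$
where each $\hat m_H$ is bounded and centered. We will construct a random variable $U$ of small norm that has the same correlation with $\hat m$ on $\mathcal G$ as $\sigma$ does.

Let $\ell_H^K$ be the average over $\sigma_0$ of the functions in Lemma 3. For empty $H$, set
$$\ell_\emptyset^K=\Pr[\mathcal G\mid K\text{ consists of decoys}].$$
This is at least $\Pr[\mathcal G]\ge1/2$, since removing edges from $A$ preserves $\mathcal G$.

Lemma 3 with $K=\emptyset$ also gives $c_H\in\mathcal H_H$ such that
$$\mathbb E[\mathbb 1_{\mathcal G}\,\sigma\,\hat m_H]=\langle\hat m_H,c_H\rangle,\qquad\|c_H\|\le w(H).$$
Here $c_\emptyset=0$, because $\sigma$ is independent of $\mathcal G$.

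Define $u_H\in\mathcal H_H$ for $|H|\le D$ recursively, by $u_\emptyset=0$ and
$$\sum_{K\subseteq H}u_K\otimes\ell^K_{H\setminus K}=c_H.\tag{3}$$
We claim that $\|u_H\|\le(4D)^{|H|}w(H)$. Since $v(K)+v(H\setminus K)\ge v(H)$, we have $w(K)w(H\setminus K)\le w(H)$. By induction,
$$\|u_H\|\le2w(H)\sum_{K\subsetneq H}(4D)^{|K|}=2w(H)\big((4D+1)^{|H|}-(4D)^{|H|}\big).$$
The claim follows because $|H|\le D$ and $2(e^{1/4}-1)<1$.

Now set
$$U_K=2^{|K|}\,\mathbb 1\{K\text{ consists of decoys}\}\,u_K(Z_K),\qquad U=\sum_{1\le|K|\le D}U_K.$$
Given the assignment of entries to the three terms, a decoy has law $Q$ and is independent of everything else. This has three consequences:

- The variables $U_K$ are orthogonal, and $\mathbb EU_K^2=2^{|K|}\|u_K\|^2$.
- If $K\not\subseteq H$, then $\mathbb E[\mathbb 1_{\mathcal G}U_K\hat m_H]=0$.
- If $K\subseteq H$, then $\mathbb E[\mathbb 1_{\mathcal G}U_K\hat m_H]=\langle\hat m_H,u_K\otimes\ell^K_{H\setminus K}\rangle$.

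For the last identity, apply Lemma 3 to the bounded centered function $\int u_K\hat m_H\,dQ^K$. Summing and using (3), we obtain
$$\mathbb E[\mathbb 1_{\mathcal G}\,\sigma\,\hat m]=\mathbb E[\mathbb 1_{\mathcal G}\,U\,\hat m].$$

There are at most $(2d)^v(4D^2)^e$ sets $H$ with $v\le2D$ vertices and $e$ edges. Since $D^4\lambda^2=O(d^{-a/18})$,
$$\mathbb EU^2\le\sum_{v\ge2}(2d)^vd^{-2v}\sum_{e\ge1}(128D^4\lambda^2)^e=o(1).$$
By Cauchy–Schwarz,
$$|\mathbb E[\sigma\hat m]|\le\big(\sqrt{\mathbb EU^2}+\sqrt{\Pr[\mathcal G^c]}\big)\sqrt{\mathbb E\hat m^2}=o(1)\sqrt{\mathbb E\hat m^2},$$
uniformly in $\hat m$. Hence $\mathbb E(\hat m-\sigma)^2\ge1-o(1)$. Since $|M^\star_{ij}-\sigma|\le0.02$, the error for $M^\star_{ij}$ is at least $(0.98-o(1))^2$. □

**Remark 1.** The hard matrices are incoherent. Stacking the vectors in (2) as rows gives
$$M^\star=[\mathbf 1,X,B]\ \mathrm{diag}(0.99\sigma,I,I)\ [\mathbf 1,B,X']^\top.$$
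Both outer factors have bounded rows. For a typical choice of the $b_j$, their Gram matrices divided by $d$ converge in probability to positive definite limits. So with high probability $M^\star$ has bounded incoherence and condition number.

## 4 APPLICATIONS TO SEMI-RANDOM COMPLETION AND ROBUST PCA

Combining Proposition 2 with Theorems 2 and 3 answers the question in the introduction for sparse noise.

**Corollary 1** (Noise-Aware Semi-Random Completion). *Fix $r\ge121$. Let the noise be zero with fixed probability $\kappa\in(0,1)$ and Laplace otherwise. Let $p=d^{-\alpha}$ with $0<\alpha<1$. Against a noise-aware adversary:*

1. *vanishing error is statistically attainable for every $\alpha$;*
2. *it is attainable in polynomial time if $\alpha<1/(4\sqrt r)$;*
3. *it is not attainable by estimators of degree $d^{8/(9\sqrt r)}$ if $\alpha\ge8/\sqrt r$.*

If the adversary does not see the noise, Corollary 1 of Gao, Chen and Cheng (2026) gives vanishing error on incoherent matrices for every $\alpha<1$. By Remark 1, this includes our hard matrices. The gap is thus caused by the order in which the noise is drawn and the adversary moves.

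The same threshold appears when no entries are missing.

**Corollary 2** (Robust PCA with Asymmetric Outliers). *Suppose that all entries of a matrix $Y$ are observed and are independent given $M^\star\in\mathcal M_r$. Each $Y_{ij}$ equals $M^\star_{ij}$ with probability $\eta$. Otherwise it has a density bounded by $2$, which may depend on $M^\star_{ij}$. For fixed $r\ge121$:*

1. *vanishing error is attainable in polynomial time if $\eta\,d^{1/(4\sqrt r)}\to\infty$;*
2. *if $\eta\le\frac12d^{-8/\sqrt r}$, there is an input distribution on which all estimators of degree $d^{8/(9\sqrt r)}$ have expected error at least $0.9$.*

*Proof.* The first claim is Theorem 2 with $p=1$ and $\kappa=\eta$.

For the second, take the instance of Theorem 3 with $\kappa=1/2$ and $f(x)=e^{-|x|}/2$. Replace each $\bot$ by an independent uniform value in $[0,1]$. Then replace each entry by a fresh uniform value with probability $1-\eta/q$. The result has inlier probability $\eta$, and its outlier densities are bounded by $2$.

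These replacements act independently on the entries. Averaging an estimator over them increases neither its degree nor its expected error, so Theorem 3 applies. □

**Remark 2.** We determine the exponent up to an absolute constant factor. We have not optimized the constants $1/4$ and $8$, and the sharp constant remains open. Theorem 3 is unconditional for low-degree estimators, but we do not derive hardness for all polynomial-time algorithms from a standard assumption.

## References

Alman, J. (2026). Superlogarithmic-rank matrix rigidity for the Walsh-Hadamard transform. arXiv:2608.06592.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4).

Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. K. (2025). The quasi-polynomial low-degree conjecture is false. In *FOCS*.

Candès, E. J., Li, X., Ma, Y., and Wright, J. (2011). Robust principal component analysis? *Journal of the ACM*, 58(3).

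CharRigid (2026). CharRigid: Explicit superlogarithmic matrix rigidity over finite fields. arXiv:2612.18599.

Chen, X., Niu, X., Xu, G., and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Chen, Y., Jalali, A., Sanghavi, S., and Caramanis, C. (2013). Low-rank matrix recovery from errors and erasures. *IEEE Transactions on Information Theory*, 59(7).

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. In *COLT*.

Cherapanamjeri, Y., Gupta, K., and Jain, P. (2017). Nearly optimal robust matrix completion. In *ICML*.

Dhawan, A., Mao, C., and Wein, A. S. (2025). Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*.

Diakonikolas, I., Kane, D. M., and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. In *NeurIPS*.

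Gao, X., Chen, B., and Cheng, Y. (2026). Semi-random noisy and one-bit matrix completion via nonconvex optimization. In *AISTATS*.

Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. (2024). Semi-random matrix completion via flow-based adaptive reweighting. In *NeurIPS*.

Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. In *RANDOM*.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50(3).

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

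Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4).

Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

## A Proof of Proposition 2

Let $q=\kappa p$, and let $A$ be the set of clean entries of $\Omega_0$.

The restrictions of matrices of rank at most $r$ to any fixed $2dr+1$ positions form a polynomial image of $\mathbb R^{2dr}$. This image has Lebesgue measure zero. So almost surely no such matrix agrees with $Y$ on more than $2dr$ noisy entries.

The matrix $M^\star$ agrees with every clean entry. By maximality, $\widehat M$ disagrees with at most $2dr$ clean entries of $\Omega$. Hence
$$\sum_{(i,j)\in A}(\widehat M_{ij}-M^\star_{ij})^2\le8dr.\tag{4}$$

Fact 1 with $R=d^2$ gives a set of at most $d^{6dr}$ matrices that approximates $\mathcal M_r$ entrywise to within $1/d$. Fix a member $X$ of this set, and let $T=\sum_A(X_{ij}-M^\star_{ij})^2$. The summands are independent and lie in $[0,9]$, so
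$$\mathbb Ee^{-T/9}\le\exp\big(-(1-e^{-1})\,\mathbb ET/9\big).$$
Markov's inequality gives
$$\Pr\Big[T\le\frac q2\|X-M^\star\|_F^2-9t\Big]\le e^{-t}.$$
Take $t=7dr\log d$ and a union bound over $X$. The member $X$ that approximates $\widehat M$ satisfies $\|X-\widehat M\|_F\le1$, and (4) gives $T\le16dr+2$. Therefore $\|\widehat M-M^\star\|_F^2\le Cdr\log d/q$. □

## B Proof of Lemma 3

Throughout, we condition on $\sigma=\sigma_0$ and on $K$ consisting of decoys. Let $A'=A\setminus H$. Each entry outside $H\cup K$ lies in $A'$ independently with probability $q$. The set $A'$ is independent of $M^\star$. We fix $A'$ in Steps 1 and 2, and average over it in Step 3.

**Step 1: Expanding the law.** Let $\mathcal B$ be the family of sets $E\subseteq H$ for which $A'\cup E$ has no dense subgraph. Given $M^\star$, the law of $Z_H$ restricted to $\mathcal G$ is
$$\sum_{E\in\mathcal B}\ \bigotimes_{e\in E}q\delta_{M^\star_e}\ \otimes\bigotimes_{e\in H\setminus E}\big(Q-q\phi_{M^\star_e}\big).$$
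A term containing a factor $Q$ integrates every centered function to zero. We may therefore delete $Q$ from this expression.

Call an edge of $H$ *free* if it lies in no dense subgraph of $A'\cup H$. Let $H_0$ be the set of free edges. Membership of $E$ in $\mathcal B$ depends only on $E\setminus H_0$. Summing over the free edges gives
$$q^{|H|}\sum_{E\in\mathcal B,\ E\cap H_0=\emptyset}\ \bigotimes_{e\in H_0}\big(\delta_{M^\star_e}-\phi_{M^\star_e}\big)\otimes\bigotimes_{e\in E}\delta_{M^\star_e}\otimes\bigotimes_{e\in H\setminus(E\cup H_0)}\big(-\phi_{M^\star_e}\big).\tag{5}$$
Let $\nu_E$ be the average over $M^\star$ of the summand indexed by $E$. It is a finite signed measure supported in $[-2,2]^H$.

For each $E$ in the sum, we have $E\cup H_0\in\mathcal B$. This graph has at most $2D$ vertices, so every nonempty subgraph of it has a vertex of degree at most $2k$. We can thus order the vertices of $H$ so that each has at most $2k$ edges of $E\cup H_0$ to later vertices.

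**Step 2: A Fourier bound.** For $\xi\in\mathbb R^H$, define
$$\zeta_i=\sum_{j:(i,j)\in H}\xi_{ij}b_j\ \text{ for a row }i,\qquad\zeta_j=\sum_{i:(i,j)\in H}\xi_{ij}b_i\ \text{ for a column }j.$$
By (2),
$$|\widehat\nu_E(\xi)|=\prod_{e\in H_0}|1-\widehat\phi(h\xi_e)|\prod_{e\in H\setminus(E\cup H_0)}|\widehat\phi(h\xi_e)|\ \prod_v|\widehat\rho(\zeta_v)|.$$
The functions $\widehat\phi$ and $\widehat\rho$ are Schwartz functions. The vanishing moments give $|1-\widehat\phi(x)|\le C\min(1,|x|^s)$.

Call a vertex of $H$ *light* if its degree in $H$ is at most $k$. Call a light vertex *exposed* if it meets a free edge. Let $x$ be the number of exposed vertices.

Suppose that $v$ is exposed through the free edge $e$. Property (S) gives $\|\zeta_v\|\ge\theta|\xi_e|$. Therefore
$$|1-\widehat\phi(h\xi_e)|\,|\widehat\rho(\zeta_v)|\le C\,\frac{(h|\xi_e|)^s}{(1+\theta|\xi_e|)^s}\le C\Big(\frac h\theta\Big)^s\le d^{-2}.$$
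In $|\widehat\nu_E|^2$ every factor occurs twice. Each exposed vertex can thus use one copy of its own factor and one copy of the factor of a free edge. This leaves
$$|\widehat\nu_E(\xi)|^2\le C^{|H|}d^{-2x}\prod_{e\in H\setminus(E\cup H_0)}|\widehat\phi(h\xi_e)|^2\ \prod_v|\widehat\rho(\zeta_v)|.$$

Fix the variables outside $E\cup H_0$. Go through the vertices in the reverse of the order from Step 1. At a vertex $v$, integrate the variables on its $j\le2k$ edges of $E\cup H_0$ to later vertices.

The factors of the later vertices have already been removed, so these variables occur only in $|\widehat\rho(\zeta_v)|$. By (S), they parametrize an affine subspace with Jacobian at least $\theta^j$. The integral of $|\widehat\rho|$ over any affine subspace is bounded by a constant. So this step contributes at most $C\theta^{-j}$.

Each of the remaining variables contributes $\int|\widehat\phi(h\xi)|^2d\xi=C/h$. Since $\theta\ge h$, Plancherel's theorem shows that $\nu_E$ has a density with
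$$\|\nu_E\|_{L^2}^2\le(C/h)^{|H|}d^{-2x}.$$
The sum (5) has at most $2^{|H|}$ terms, and $h=C_0q$. Its average over $M^\star$ therefore has a density of squared norm at most
$$(Cq)^{|H|}d^{-2x}.\tag{6}$$

**Step 3: Averaging over $A'$.** Let $T$ be a nonempty set of light vertices. We claim that
$$\Pr[\text{no vertex of }T\text{ is exposed}]\le2d^{-2|T|}.\tag{7}$$
On this event, every vertex of $T$ lies in a dense subgraph of $A'\cup H$. Choose one such subgraph for each vertex. Their union has at most $4D^2$ vertices and minimum degree greater than $2k$. Let $T'$ be the set of its vertices that are not vertices of $H$.

Each vertex of $T\cup T'$ has at most $k$ edges in $H$, so it meets at least $k$ edges of $A'$ in the union. Hence $A'$ has at least $k(|T|+|T'|)/2$ edges among $T'$ and the vertices of $H$. These vertices number at most $6D^2$.

We have $36D^4q\le d^{-a/2}$ and $ka\ge8$. A union bound over $T'$ and the edges bounds the probability by
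$$\sum_{t\ge0}(2d)^t(36D^4q)^{k(|T|+t)/2}\le\sum_{t\ge0}(2d)^td^{-2(|T|+t)}\le2d^{-2|T|}.$$
This proves (7).

Let $v_1$ be the number of light vertices, and let $v_2=v(H)-v_1$. Summing over the possible sets of unexposed light vertices gives
$$\mathbb E\,d^{-2x}\le2^{v_1+1}d^{-2v_1}\le8^{|H|}d^{-2v_1}.$$
The other vertices have degree greater than $k$, so $2|H|\ge kv_2$. This gives $q^{|H|/2}\le d^{-2v_2}$. By (6) and Jensen's inequality, the density averaged over $A'$ has squared norm at most
$$(Cq^{1/2})^{|H|}d^{-2v(H)}.$$

Finally, $f_0$ is bounded below on $[-2,2]$. Dividing the density by $f_0^{\otimes H}$, and extending it by zero, gives an element of $L^2(Q^H)$ at the cost of a factor $C^{|H|}$ in norm. Let $\ell$ be its orthogonal projection onto $\mathcal H_H$. The projection does not increase the norm and preserves inner products with centered functions. This proves the lemma. □
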